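\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\mathop{\rm Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\argsup}{\mathop{\rm argsup}\limits}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{On Log-Concave Limit Laws of Regular Estimators\\
       in Change-Point Type Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a smooth statistical model, H\'ajek's convolution theorem describes all the
limit laws of regular estimators. We ask for such a description in
change-point type models, where the limiting likelihood ratio is the
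exponential of a two-sided Poisson process, Brownian motion or, more
generally, L\'evy process. We construct a one-parameter family of estimators
whose errors follow exactly (asymmetric) Laplace laws, and whose two tail
exponents cannot be improved. We deduce that a log-concave law is the limit
law of a regular estimator if and only if its tail exponents satisfy one
explicit inequality, or equivalently, if and only if one of these Laplace laws
is a convolution factor of it. In the Poisson and Brownian cases we also find
the factors common to all the limit laws, log-concave or not.
\end{abstract}

\section{Introduction}

The asymptotic behavior of the estimators of a change-point is governed by a
limiting likelihood ratio process, and two such processes occur particularly
often. In the notation of Dachian~\cite{Dac}, the Poisson type one is given by
$$
\ln Z_\rho(x)=\begin{cases}
\rho\,\Pi_+(x)-x, &\text{if } x\geq 0,\\
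-\rho\,\Pi_-(-x)-x, &\text{if } x\leq 0,
\end{cases}
$$
with $\rho>0$ and independent Poisson processes $\Pi_+$ and $\Pi_-$ of rates
$1/(e^\rho-1)$ and $1/(1-e^{-\rho})$. The Brownian type one is
$Z_0(x)=\exp\{W(x)-|x|/2\}$, with $W$ a two-sided Wiener process. For
$\rho\geq0$, the variables
$$
\zeta_\rho=\frac{\int_\RR x\,Z_\rho(x)\,dx}{\int_\RR Z_\rho(x)\,dx}
\quad\text{and}\quad\xi_\rho=\argsup_{x\in\RR}Z_\rho(x)
$$
give the limit laws of the Bayesian and maximum likelihood estimators. The
question of this paper is which other limit laws an estimator can have.

We will work with any process $Z$ such that $\ln Z$ is a L\'evy process on
$\RR_+$, not identically zero, and an independent L\'evy process (run
backwards) on $\RR_-$, with
\begin{equation}
\label{class}
\eb Z^z(x)=e^{-x\phi(z)},\qquad \eb Z^z(-x)=e^{-x\phi(1-z)},\qquad
\phi(0)=\phi(1)=0,
\end{equation}
for $x\geq0$ and $0\leq\Re z\leq1$. The function $\phi$ is continuous and
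strictly concave on $[0,1]$. For $Z_\rho$ and $Z_0$ it equals
$$
\phi_\rho(z)=z-\frac{e^{\rho z}-1}{e^\rho-1}\quad\text{and}\quad
\phi_0(z)=\frac{z(1-z)}2\,.
$$
The class also contains the compound Poisson type likelihood ratios of Dachian
and Negri~\cite{DN} (with a positive noise density). In the three examples
below, $\delta_n$ is the normalization of the parameter leading to the limit
process.

\bigskip\noindent
\textbf{Model 1.} One observes $n$ independent variables of density
$f(\cdot-\theta)$, where $f$ is smooth apart from a single jump, from the left
limit $a>0$ to the right limit $b>0$. Here $\delta_n=1/\bigl(n(a-b)\bigr)$ and
$Z=Z_\rho$ with $\rho=|\ln(a/b)|$ (Ibragimov and
Khasminskii~\cite[Chapter~5]{IKh}).

\bigskip\noindent
\textbf{Model 2.} One observes $n$ periods of a Poisson process of positive
periodic intensity $f(\cdot-\theta)$, where $f$ jumps once per period, from
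$a$ to $b$. Then $\delta_n$ and $Z$ are as in Model~1
(Kutoyants~\cite[Chapter~5]{Kut}).

\bigskip\noindent
\textbf{Model 3.} One observes a signal $f(\cdot-\theta)$ having one jump, of
size $r$, in a white Gaussian noise of level $n^{-1/2}$. Here
$\delta_n=1/(nr^2)$ and $Z=Z_0$ (see~\cite[Chapter~7.2]{IKh}).

\bigskip

An estimator $\theta_n^*$ is \emph{regular} at $\theta$, with limit law $\mu$,
if for every $u\in\RR$ the law of $(\theta_n^*-\theta)/\delta_n-u$ under the
parameter $\theta+\delta_nu$ tends to $\mu$. In locally asymptotically normal
models, the possible limit laws are the convolutions of one normal law with
arbitrary laws (H\'ajek~\cite{Haj}). There is a counterpart for Model~1 with
$ab=0$. The limit process is then $e^{-x}\1_{\{x>\eta\}}$, where $-\eta$ is a
standard exponential variable, and the law of $\eta$ takes the place of the
normal one (see~\cite[Chapter~5]{IKh}, Millar~\cite{Mil}, Janssen and
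Ostrovski~\cite{JO}). In both situations the limit experiment is a shift
experiment, and shift experiments are compared by convolution (see
Torgersen~\cite{Tor}).

This structure is absent for $Z_\rho$ and $Z_0$, and we know of no convolution
theorem for them. The available results concern particular estimators. The law
of $\xi_0$ was found by Terent'yev~\cite{Ter}; its second moment is $26$ and
its tails are $e^{-x/8+o(x)}$. For $\xi_\rho$, see Pflug~\cite{Pfl} and
Mosyagin~\cite{Mos}. Rubin and Song~\cite{RS} proved that
$\eb\zeta_0^2=16\,\zeta(3)$, while the density of $\zeta_0$ is reported as
unknown in~\cite{KKNH}. The passage from $Z_\rho$ to $Z_0$ as $\rho\to0$ is the
subject of~\cite{Dac}. Large deviation risks of change-point estimators were
studied by Korostelev~\cite{Kor}.

We answer the question completely for log-concave laws. The main step is the
construction of estimators with exactly Laplace errors. For example, if $U$ is
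uniform on $[0,1]$ and independent of $Z_0$, the root $\tau$ of
$$
(1-U)\int_{-\infty}^\tau e^{(\tau-y)/4}Z_0(y)\,dy
=U\int_\tau^{\infty}e^{(y-\tau)/4}Z_0(y)\,dy
$$
satisfies $\pb\{|\tau|>x\}=e^{-x/4}$ for all $x\geq0$. The exponent is twice
that of the maximum likelihood estimator, and it is optimal. In Models~1 and~2
we obtain a regular estimator such that
$$
\pb_\theta^n\bigl\{n\,|\theta_n^*-\theta|>x\bigr\}\to
e^{-(\sqrt a-\sqrt b)^2\,x},\qquad x\geq0,
$$
and the symmetric log-concave limit laws are exactly the symmetric log-concave
laws having this Laplace law as a factor. For laws that are not log-concave we
determine the possible tail exponents and, for $Z_\rho$ and $Z_0$, the common
factors, but we do not have a full description.

Several ingredients are borrowed. Difference equations for moments were used
in~\cite{RS}, and the one in Lemma~\ref{Lmom} is the classical equation for
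exponential functionals of Carmona, Petit and Yor~\cite{CPY}. In sequential
detection, Pollak~\cite{Pol} randomized the Shiryaev--Roberts statistic by a
quasi-stationary law, which makes the run length exactly geometric; our
randomization is of a related kind. Lemma~\ref{Ltail} is a two-point bound in
the manner of Chernoff~\cite{Che}, and the criterion behind Lemma~\ref{Lfac}
has a discrete counterpart in Gupte and Sundararajan~\cite{GS}.

Section~\ref{MR} states the theorems and derives them from a series of lemmas,
which are proved in Section~\ref{PL}. Section~\ref{NI} gives some numerical
values.

\section{Main results}
\label{MR}

Let $Z$ satisfy~\eqref{class}. We take its trajectory as the observation,
denote its law by $\pb=\pb_0$, and put $d\pb_\theta=Z(\theta)\,d\pb$. Between
$0$ and $\theta$, this change of measure replaces the law of the increments of
$\ln Z$ on one half-line by their law on the other. Hence $\pb_\theta$ is the
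law of $Z(\cdot-\theta)/Z(-\theta)$ under $\pb$.

Estimators may be randomized. We call a law $\mu$ on $\RR$ \emph{attainable}
if there is an estimator $T$ such that $T-\theta$ has the law $\mu$ under
$\pb_\theta$ for every $\theta$. For instance, the law under $\pb$ of an
equivariant estimator (one which follows the shifts of the trajectory and
ignores constant multiples) is attainable. A law $\gamma$ is a \emph{factor}
of $\mu$ if $\mu=\gamma*\nu$ for some law $\nu$. The \emph{tail exponents} of
$\mu$ are
$$
\alpha(\mu)=\liminf_{x\to\infty}\frac{-\ln\mu\bigl(\left]-\infty,-x\right]\bigr)}x
\quad\text{and}\quad
\beta(\mu)=\liminf_{x\to\infty}\frac{-\ln\mu\bigl(\left[x,\infty\right[\bigr)}x\,.
$$

For $s\in\left]0,1\right[$, put
$$
\alpha_s=\frac{\phi(s)}s\quad\text{and}\quad\beta_s=\frac{\phi(s)}{1-s}\,,
$$
and let $\lambda_s$ be the Laplace law of density $\phi(s)\,e^{\alpha_sx}$ for
$x<0$ and $\phi(s)\,e^{-\beta_sx}$ for $x>0$. Introduce also
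$$
S(x)=\int_x^\infty e^{\alpha_s(y-x)}Z(y)\,dy\quad\text{and}\quad
R(x)=\int_{-\infty}^x e^{\beta_s(x-y)}Z(y)\,dy.
$$
These integrals are finite by Lemma~\ref{Lmom} below. The ratio $S/R$ is then
continuous and strictly decreasing from $+\infty$ to $0$. So, for a random
variable $V$ independent of $Z$, the process
$$
\Lambda(x)=\ln S(x)-\ln R(x)+V
$$
has a unique zero $\tau_s$, which is an equivariant estimator.

\begin{theorem}
\label{T1}
For every $s\in\left]0,1\right[$, the law of $V$ can be chosen so that
$\tau_s$ has the law $\lambda_s$ under $\pb$. In particular, $\lambda_s$ is
attainable. For $Z=Z_0$ one can take $V$ standard logistic, whatever $s$ is.
\end{theorem}

\begin{theorem}
\label{T2}
If an attainable law has positive tail exponents $\alpha$ and $\beta$, then
they are finite and
\begin{equation}
\label{region}
\frac{\alpha\beta}{\alpha+\beta}\leq\phi\Bigl(\frac\beta{\alpha+\beta}\Bigr).
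\end{equation}
For a law $\mu$ with a log-concave density, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\mu$ is attainable;
\item[\rm(ii)] the tail exponents of $\mu$ are finite and
satisfy~\eqref{region};
\item[\rm(iii)] $\lambda_s$ is a factor of $\mu$ for some
$s\in\left]0,1\right[$.
\end{itemize}
In this case one can take $s=\beta(\mu)/\bigl(\alpha(\mu)+\beta(\mu)\bigr)$
in~{\rm(iii)}.
\end{theorem}

Since Laplace laws are log-concave, \eqref{region} describes exactly the pairs
of positive tail exponents of attainable laws.

To return to the original models, consider experiments $\pb_\theta^n$ with
likelihood $L_n(\theta)$, where $\theta$ runs over an open interval $\Theta$,
and nonzero numbers $\delta_n\to0$. We assume the following.

\medskip\noindent
\textbf{(C)} \emph{There is an estimator $\bar\theta_n$ such that, whenever
$\theta_n\to\theta\in\Theta$, under $\pb^n_{\theta_n}$ the variables
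$(\bar\theta_n-\theta_n)/\delta_n$ are tight, and the processes
$Z_n(u)=L_n(\theta_n+\delta_nu)/L_n(\theta_n)$ converge weakly to $Z$ in the
Skorohod space $\mathcal D[-M,M]$ for every $M$.}

\medskip\noindent
This is the usual convergence, uniform on compact sets, established for
Models~1--3 in~\cite{IKh} and~\cite{Kut}.

\begin{theorem}
\label{T3}
Under {\rm(C)}, the limit law of a regular estimator is attainable.
Conversely, every attainable log-concave law is the limit law, at all
$\theta\in\Theta$, of one (randomized) regular estimator.
\end{theorem}

Without a restriction on the shape of the law, a weaker convolution theorem
remains in the Poisson case, and none in the Brownian case.

\begin{theorem}
\label{T4}
For $Z=Z_\rho$, $\rho>0$, a law is a factor of all the attainable laws if and
only if it is a factor of the law of $\eta$. For $Z=Z_0$, the only factors of
all the attainable laws are the point masses.
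\end{theorem}

Theorem~\ref{T1} rests on four lemmas. In them $s$ is fixed, and we write
$\alpha=\alpha_s$, $\beta=\beta_s$,
$$
\cS(z)=\eb S^z(0),\qquad \cR(z)=\eb R^{-z}(0)\quad\text{and}\quad
J(z)=\eb e^{zV}.
$$

\begin{lemma}
\label{Lmom}
The function $\cS$ is finite for $-1<\Re z<s$, the function $\cR$ is finite
for $s-1<\Re z<1$, and
\begin{align}
\label{eqS}
\bigl(\phi(z)-\alpha z\bigr)\,\cS(z)&=z\,\cS(z-1),&&0<\Re z<s,\\
\label{eqR}
\bigl(\phi(z)-\beta(1-z)\bigr)\,\cR(z-1)&=(1-z)\,\cR(z),&&s<\Re z<1.
\end{align}
\end{lemma}

\begin{lemma}
\label{LV}
There is a random variable $V$ such that $J$ is finite for $|\Re z|<1$ and
\begin{equation}
\label{eqJ}
\bigl(\beta(1-z)-\phi(z)\bigr)\,J(z)=\bigl(\phi(z)-\alpha z\bigr)\,J(z-1),
\qquad 0<\Re z<1.
\end{equation}
\end{lemma}

\begin{lemma}
\label{Ldyn}
For any such $V$ and all $x\geq0$,
\begin{align*}
\pb\{\Lambda(x)>0\}&=e^{-\beta x}\,\pb\{\Lambda(0)>0\},\\
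\pb\{\Lambda(-x)<0\}&=e^{-\alpha x}\,\pb\{\Lambda(0)<0\}.
\end{align*}
\end{lemma}

\begin{lemma}
\label{Lstat}
For any such $V$ and all $u\ne0$,
$$
\pb\{\Lambda(0)>u\}=\frac{e^{(1-s)u}-1}{e^u-1}\,.
$$
\end{lemma}

Letting $u\to0$ from both sides, we get $\pb\{\Lambda(0)>0\}=1-s$ and
$\pb\{\Lambda(0)<0\}=s$. As $\Lambda$ is decreasing, Lemma~\ref{Ldyn} gives
\begin{equation}
\label{tails}
\pb\{\tau_s>x\}=(1-s)\,e^{-\beta x}\quad\text{and}\quad
\pb\{\tau_s<-x\}=s\,e^{-\alpha x},\qquad x\geq0,
\end{equation}
which is the law $\lambda_s$. For $\phi=\phi_0$, equation~\eqref{eqJ} reduces
to $(1-z)J(z)=zJ(z-1)$, and the logistic transform $J(z)=\pi z/\sin(\pi z)$
solves it. This proves Theorem~\ref{T1}.

For Theorem~\ref{T2} we need two more lemmas.

\begin{lemma}
\label{Ltail}
If $\mu$ is attainable, then~\eqref{region} holds whenever
$0<\alpha<\alpha(\mu)$ and $0<\beta<\beta(\mu)$.
\end{lemma}

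\begin{lemma}
\label{Lfac}
If $\mu$ has a log-concave density, $\alpha(\mu)\leq\alpha_s$ and
$\beta(\mu)\leq\beta_s$, then $\lambda_s$ is a factor of $\mu$.
\end{lemma}

If $\beta(\mu)$ were infinite, letting $\beta\to\infty$ in Lemma~\ref{Ltail}
would give $\alpha\leq\phi(1)=0$, and the same goes for $\alpha(\mu)$. The
first assertion of Theorem~\ref{T2} now follows by continuity. It contains the
implication from~(i) to~(ii), because log-concave laws have positive tail
exponents. With $s=\beta/(\alpha+\beta)$, inequality~\eqref{region} says that
$\alpha\leq\alpha_s$ and $\beta\leq\beta_s$, so~(ii) implies~(iii) by
Lemma~\ref{Lfac}. Finally, (iii) implies~(i), since one can add an independent
variable to $\tau_s$.

Under (C), the local experiments $(\pb^n_{\theta+\delta_nu})_{u\in\RR}$
converge to the dominated experiment $(\pb_u)_{u\in\RR}$. By the asymptotic
representation theorem~\cite[Theorem~9.3]{vdV}, statistics which converge in
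law under every $u$ have as their limits the laws of one randomized statistic
in the limit experiment. This is the first part of Theorem~\ref{T3}. The second
follows from~(iii) and the next lemma, again by adding an independent variable.

\begin{lemma}
\label{Lseq}
Under {\rm(C)}, for every $s$ there is an estimator which is regular at all
$\theta\in\Theta$ with the limit law $\lambda_s$.
\end{lemma}

Theorem~\ref{T4} is the conjunction of the last two lemmas.

\begin{lemma}
\label{Leta}
For $Z=Z_\rho$, $\rho>0$, the law of $\eta$ is a factor of every attainable
law.
\end{lemma}

\begin{lemma}
\label{Lgcd}
A factor of all the attainable laws is a factor of the law of $\eta$ if
$Z=Z_\rho$, $\rho>0$, and is a point mass if $Z=Z_0$.
\end{lemma}

Let us mention some consequences before turning to the proofs.

Among symmetric log-concave laws, Theorem~\ref{T2} has precisely the form of
H\'ajek's theorem: a single law $\lambda_{1/2}$ is attainable and is a factor
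of all the attainable ones. Its exponent is $2\phi(1/2)$, that is,
$\tanh(\rho/4)$ for $Z_\rho$ and $1/4$ for $Z_0$. In Models~1 and~2 we have
$|a-b|\tanh(\rho/4)=(\sqrt a-\sqrt b)^2$, as announced. No regular estimator is
asymptotically normal, whereas the logistic law of scale $\sigma$ is attainable
for $Z_\rho$ exactly when $\sigma\geq\coth(\rho/4)$. In Model~1 no external
randomization is needed: one can generate it from the difference of the first
two observations and estimate with the others.

For $Z_0$, inequality~\eqref{region} reads $\alpha+\beta\leq1/2$. Every
attainable log-concave law thus has variance at least
$\min_s(\alpha_s^{-2}+\beta_s^{-2})=32$. Since $16\,\zeta(3)<26<32$, neither
$\zeta_0$ nor $\xi_0$ has a log-concave density.

By~\eqref{tails}, for every $\ell>0$ and every $\theta$,
\begin{equation}
\label{CI}
\pb_\theta\bigl\{\theta\notin[\,\tau_s-(1-s)\ell,\ \tau_s+s\ell\,]\bigr\}
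=e^{-\ell\phi(s)}.
\end{equation}
Let $s^*$ maximize $\phi$. Any confidence interval of length $\ell$ yields a
test between the parameters $0$ and $\lfloor\ell\rfloor+1$, so by Chernoff's
theorem~\cite{Che} its maximal error probability is at least
$e^{-\ell\phi(s^*)+o(\ell)}$. Thus the one estimator $\tau_{s^*}$ gives exact
intervals at all confidence levels, and they are asymptotically the shortest as
the level tends to one.

Finally, consider the two asymptotics of~\cite{Dac}. As $\rho\to0$ we have
$\phi_\rho/\rho\to\phi_0$. So the law of $\rho\,\tau_s$ tends to its Brownian
counterpart, while the rescaled common factor $\rho\,\eta$ disappears. As
$\rho\to\infty$ we have $\alpha_s\to1$ and $\beta_s\to s/(1-s)$, and letting
then $s\to1$ we recover the law of $\eta$. For finite $\rho$ this law is not
attainable, its right tail exponent being infinite.

\section{Proofs of the lemmas}
\label{PL}

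We will use a symmetry. The process $Z(-\cdot)$ satisfies~\eqref{class} with
$\phi(1-\cdot)$ in place of $\phi$. If we also replace $s$ by $1-s$ and $V$ by
$-V$, then $\alpha$ and $\beta$ are exchanged, $S(x)$ and $R(-x)$ are
exchanged, $\Lambda(x)$ becomes $-\Lambda(-x)$, and~\eqref{eqJ} is preserved.
Note also that, by strict concavity,
\begin{equation}
\label{signs}
\phi(c)>\alpha c\quad\text{for } 0<c<s,\qquad
\phi(c)>\beta(1-c)\quad\text{for } s<c<1.
\end{equation}

We begin with Lemma~\ref{Lmom}. Let $0<c<s$. Splitting $S(0)$ into integrals
over unit intervals, and using the subadditivity of $t\mapsto t^c$, Jensen's
inequality and $\eb Z(y)=1$, we find
$$
\cS(c)\leq e^{\alpha c}\sum_{k\geq0}e^{-k(\phi(c)-\alpha c)}<\infty.
$$
The function $I(y)=\int_y^\infty e^{\alpha t}Z(t)\,dt$ decreases to zero, so
for $\Re z>0$,
$$
S^z(0)=z\int_0^\infty I^{z-1}(y)\,e^{\alpha y}Z(y)\,dy.
$$
For $y\geq0$, the variable $I(y)/\bigl(e^{\alpha y}Z(y)\bigr)$ is independent
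of $Z(y)$ and has the law of $S(0)$. Therefore
$$
\cS(z)=z\,\cS(z-1)\int_0^\infty e^{-y(\phi(z)-\alpha z)}\,dy.
$$
For $z=c$ this holds by Tonelli's theorem and shows that $\cS(c-1)<\infty$. It
then holds for $0<\Re z<s$ by Fubini's theorem, which gives~\eqref{eqS}. By
convexity, $\cS$ is finite on the whole of $\left]-1,s\right[$. The statements
about $\cR$ follow by symmetry, and Lemma~\ref{Lmom} is proved.

\bigskip

Next we prove Lemma~\ref{LV}. Let $X$ be the Esscher transform with parameter
$s$ of the L\'evy process $\ln Z$ on $\RR_+$, so that
$$
\eb e^{wX(t)}=e^{t(\phi(s)-\phi(s+w))},\qquad -s<\Re w<1-s.
$$
The function $h(v)=(\alpha-\beta e^v)/(1+e^v)$ is bounded and Lipschitz. Hence
the equation
\begin{equation}
\label{SDE}
Y(t)=X(t)+\int_0^th\bigl(Y(u)\bigr)\,du
\end{equation}
has a unique solution, which is adapted to $X$. Put
$k_w(v)=\phi(s)-\phi(s+w)+w\,h(v)$, a bounded function of $v$. Then
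$e^{wY(t)}$ is the product of the martingale $e^{wX(t)}/\eb e^{wX(t)}$ and of
$\exp\int_0^tk_w\bigl(Y(u)\bigr)\,du$. Consequently,
\begin{equation}
\label{dynkin}
\eb e^{wY(t)}=1+\int_0^t\eb\Bigl[k_w\bigl(Y(u)\bigr)\,e^{wY(u)}\Bigr]\,du.
\end{equation}

Let $w\ne0$ be real. As $wv\to+\infty$, the function $k_w(v)$ tends to
$\beta(1-s-w)-\phi(s+w)$ if $w>0$, and to $\alpha(s+w)-\phi(s+w)$ if $w<0$.
Both limits are negative by~\eqref{signs}. So $k_w(v)\,e^{wv}\leq
C_1-C_2\,e^{wv}$ with positive constants depending on $w$, and~\eqref{dynkin}
yields
$$
\sup_{t\geq0}\eb e^{wY(t)}<\infty,\qquad -s<w<1-s.
$$
The laws $t^{-1}\int_0^t\pb\{Y(u)\in\cdot\}\,du$ are thus tight. Let $\pi$ be
one of their limit points as $t\to\infty$. The above bounds provide uniform
integrability, so dividing~\eqref{dynkin} by $t$ we obtain
\begin{equation}
\label{stat}
\int_\RR k_w(v)\,e^{wv}\,\pi(dv)=0,\qquad -s<\Re w<1-s,
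\end{equation}
the integral being absolutely convergent.

Now give $V$ the law proportional to
\begin{equation}
\label{lawV}
\frac{e^{(1-s)v}}{1+e^v}\,\pi(dv).
\end{equation}
Write $z=s+w$. Up to one and the same constant, $\int e^{wv}\,\pi(dv)$ equals
$J(z-1)+J(z)$, and $\int h(v)\,e^{wv}\,\pi(dv)$ equals $\alpha J(z-1)-\beta
J(z)$. Hence $J$ is finite for $|\Re z|<1$, and~\eqref{stat} becomes
$$
\bigl(\phi(s)-\phi(z)\bigr)\bigl(J(z-1)+J(z)\bigr)
+(z-s)\bigl(\alpha J(z-1)-\beta J(z)\bigr)=0.
$$
Since $\phi(s)=\alpha s=\beta(1-s)$, this is~\eqref{eqJ}. Lemma~\ref{LV} is
proved.

\bigskip

We come to Lemma~\ref{Ldyn}, where by symmetry it is enough to prove the first
identity. Fix $c\in\left]0,s\right[$ and let $\Re z=c$. For $x\geq0$ put
$$
Q(x)=R(x)/Z(x)\quad\text{and}\quad\cR_x(z)=\eb Q^{-z}(x).
$$
As $e^{-\beta y}R(y)$ is a primitive of $e^{-\beta y}Z(y)$, we have
$$
e^{\beta zx}R^{-z}(x)=R^{-z}(0)-z\int_0^xe^{\beta zy}R^{-z-1}(y)\,Z(y)\,dy.
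$$
Multiply this by $Z^z(x)\,e^{x\phi(z)}$, which is a martingale in $x\geq0$ for
the filtration generated by $Z$ on $\left]-\infty,x\right]$, and take
expectations:
$$
e^{(\phi(z)+\beta z)x}\,\cR_x(z)=\cR(z)
-z\int_0^xe^{(\phi(z)+\beta z)y}\,\cR_y(z+1)\,dy.
$$
For $z=c$, after moving the integral to the left, all the terms are positive.
As $\cR(c)<\infty$, we see that $\cR_x(c)$ is bounded and that $\cR_x(c+1)$ is
locally integrable in $x$. This justifies the computation for complex $z$. So
$\cR_x(z)$ is absolutely continuous in $x$, and almost everywhere
\begin{equation}
\label{evol}
\frac{\partial}{\partial x}\,\cR_x(z)
=-\bigl(\phi(z)+\beta z\bigr)\,\cR_x(z)-z\,\cR_x(z+1).
\end{equation}

The variables $S(x)/Z(x)$, $Q(x)$ and $V$ are independent, and the first one
has the law of $S(0)$. Putting $K(z)=\cS(z)J(z)$, we get
\begin{gather*}
\eb e^{z\Lambda(x)}=K(z)\,\cR_x(z),\\
\eb\frac{e^{z\Lambda(x)}}{Q(x)}=K(z)\,\cR_x(z+1),\qquad
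\eb\frac{e^{(z-1)\Lambda(x)}}{Q(x)}=K(z-1)\,\cR_x(z).
\end{gather*}
On the other hand, \eqref{eqS} and~\eqref{eqJ} combine into
$$
\bigl(\beta(1-z)-\phi(z)\bigr)\,K(z)=z\,K(z-1).
$$
Multiplying~\eqref{evol} by $K(z)$ and integrating, we therefore obtain, for
$g(u)=e^{zu}$,
\begin{equation}
\label{weak}
\begin{split}
\eb g\bigl(\Lambda(x)\bigr)=\eb g\bigl(\Lambda(0)\bigr)
&-\beta\int_0^x\eb g\bigl(\Lambda(y)\bigr)\,dy\\
&+\int_0^x\eb\,\frac{g'\bigl(\Lambda(y)\bigr)\bigl(e^{-\Lambda(y)}-1\bigr)}
{Q(y)}\,dy.
\end{split}
\end{equation}
All the integrands are dominated by $1+|z|$ times an integrable function which
depends on $z$ only through $c$. By Fourier inversion, \eqref{weak} extends to
every $g$ such that $e^{-cu}g(u)$ belongs to the Schwartz class.

Take $g(u)=\chi(u/\varepsilon)$, where $\chi$ is smooth, vanishes on $\RR_-$
and equals $1$ on $\left[1,\infty\right[$. Then
$$
\bigl|g'(u)\,(e^{-u}-1)\bigr|\leq\sup|\chi'|\;\1_{\{0<u<\varepsilon\}}
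\leq\sup|\chi'|\;e^{cu}.
$$
So the last term of~\eqref{weak} tends to zero with $\varepsilon$, by dominated
convergence. In the limit, $F(x)=\pb\{\Lambda(x)>0\}$ satisfies
$F(x)=F(0)-\beta\int_0^xF(y)\,dy$, and Lemma~\ref{Ldyn} follows.

\bigskip

Let us now prove Lemma~\ref{Lstat}. The transform $G(z)=\eb
e^{z\Lambda(0)}=\cS(z)\cR(z)J(z)$ is finite for $s-1<\Re z<s$. Since
$\beta(1-z)-\alpha z=(\alpha+\beta)(s-z)$, equation~\eqref{eqJ} can be written
in either of the forms
\begin{align*}
(\alpha+\beta)(s-z)\,J(z)&=\bigl(\phi(z)-\alpha z\bigr)\bigl(J(z)+J(z-1)\bigr),\\
(\alpha+\beta)(z-s)\,J(z-1)&=\bigl(\phi(z)-\beta(1-z)\bigr)
\bigl(J(z)+J(z-1)\bigr).
\end{align*}
Consider the function
$$
H(z)=\frac{\cS(z-1)\,\cR(z)\,\bigl(J(z)+J(z-1)\bigr)}{\alpha+\beta}\,,
\qquad 0<\Re z<1.
$$
Using~\eqref{eqS} with the first form and~\eqref{eqR} with the second, we get
$$
\frac{G(z)}z=\frac{H(z)}{s-z}\quad\text{for } 0<\Re z<s,\qquad
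\frac{G(z-1)}{1-z}=\frac{H(z)}{z-s}\quad\text{for } s<\Re z<1.
$$
Being a product of two-sided Laplace transforms of positive measures, $H$ can
be written as $H(z)=\int e^{(z-s)u}\,m(du)$, where the measure $m$ is finite
because $H(s)<\infty$. The two identities then read
\begin{align*}
\int_\RR e^{zu}\,\pb\{\Lambda(0)>u\}\,du
&=\int_\RR e^{(z-s)u}\,m\bigl(\left]-\infty,u\right]\bigr)\,du,\\
\int_\RR e^{(z-1)u}\,\pb\{\Lambda(0)\leq u\}\,du
&=\int_\RR e^{(z-s)u}\,m\bigl(\left]u,\infty\right[\bigr)\,du,
\end{align*}
each in its own strip. By the uniqueness of Laplace transforms and by right
continuity, we conclude that
$$
e^{su}\,\pb\{\Lambda(0)>u\}+e^{(s-1)u}\,\pb\{\Lambda(0)\leq u\}=m(\RR)
$$
for all $u$. Taking $u=0$ gives $m(\RR)=1$. It remains to solve for
$\pb\{\Lambda(0)>u\}$, and Lemma~\ref{Lstat} is proved.

\bigskip

To prove Lemma~\ref{Ltail}, let $T$ attain $\mu$, and choose $C\geq1$ such that
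the left and right tails of $\mu$ are bounded by $Ce^{-\alpha x}$ and
$Ce^{-\beta x}$ for all $x\geq0$. Put $s=\beta/(\alpha+\beta)$ and
$\kappa=s\alpha=(1-s)\beta$, which is the left side of~\eqref{region}. For an
integer $N\geq1$, split $\RR$ into the intervals $\left]-\infty,0\right[$,
$\left[N,\infty\right[$ and $\left[k,k+1\right[$, $0\leq k<N$. For each of
these intervals $I$, H\"older's inequality gives
$$
\eb\bigl[Z^s(N)\,\1_{\{T\in I\}}\bigr]\leq
\pb_0\{T\in I\}^{1-s}\,\pb_N\{T\in I\}^s\leq C\,e^{-\kappa(N-1)}.
$$
Indeed, for $I=\left[k,k+1\right[$ the two probabilities are at most
$Ce^{-\beta k}$ and $Ce^{-\alpha(N-k-1)}$, and for a half-line one of them is
at most $Ce^{-\alpha N}$ or $Ce^{-\beta N}$. Summing over $I$, we get
$e^{-N\phi(s)}\leq C(N+2)\,e^{-\kappa(N-1)}$. Letting $N\to\infty$ yields
$\kappa\leq\phi(s)$, as required.

\bigskip

In Lemma~\ref{Lfac} the tail exponents are finite, so the density of $\mu$ is
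$f=e^{-g}$ with $g$ finite and convex on $\RR$. The derivative $g'$ increases
from $-\alpha(\mu)$ to $\beta(\mu)$. Denoting by $D$ the differentiation of
distributions, we have
$$
(\alpha_s-D)(\beta_s+D)f=(\alpha_s-D)\bigl[(\beta_s-g')f\bigr]
=(\alpha_s+g')(\beta_s-g')f+f\,g''.
$$
The right side is a positive measure. Its mass is $\alpha_s\beta_s$, since
$(\beta_s-g')f$ has integral $\beta_s$ and vanishes at infinity. Write it as
$\alpha_s\beta_s\,\nu$. The characteristic functions are then related by
$\widehat\nu(t)=(1+it/\alpha_s)(1-it/\beta_s)\,\widehat\mu(t)$, which means
that $\mu=\lambda_s*\nu$. Lemma~\ref{Lfac} is proved.

\bigskip

We turn to Lemma~\ref{Lseq}. For a function $\psi$ positive on $[c,d]$, let
$\tau^{c,d}(\psi)\in\left]c,d\right[$ be defined as $\tau_s$, with
$\psi\,\1_{[c,d]}$ in place of $Z$. This root is nondecreasing in $c$ and in
$d$, and is continuous in $\psi$ for the norm of $L^1[c,d]$. Moreover,
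$\tau^{c,d}(Z)\to\tau_s$ almost surely as $c\to-\infty$ and $d\to\infty$. Put
$$
\theta_n^*=\bar\theta_n+\delta_n\,
\tau^{-M_n,M_n}\bigl(L_n(\bar\theta_n+\delta_n\,\cdot)\bigr),
$$
and $\theta_n^*=\bar\theta_n$ when this is not defined.

By (C), for fixed $M$ the process $Z_n$ is positive on $[-2M,2M]$ with
probability tending to one, and the variables $\tau^{-2M,M/2}(Z_n)$ and
$\tau^{-M/2,2M}(Z_n)$ converge in law to the same functionals of $Z$. Since (C)
allows any convergent sequence $\theta_n$, this is uniform on compact subsets
of $\Theta$. By a diagonal argument we can choose $M_n\to\infty$, independent
of the parameter, so slowly that with $M=M_n$ the positivity persists and both
variables converge in law to $\lambda_s$, uniformly on compact sets.

Let $\theta_n=\theta+\delta_nu$ and $\bar u=(\bar\theta_n-\theta_n)/\delta_n$.
With $\pb^n_{\theta_n}$-probability tending to one we have $|\bar u|\leq M_n/2$,
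and then
$$
\tau^{-2M_n,M_n/2}(Z_n)\leq\frac{\theta_n^*-\theta_n}{\delta_n}
=\tau^{\bar u-M_n,\bar u+M_n}(Z_n)\leq\tau^{-M_n/2,2M_n}(Z_n).
$$
So the middle term converges in law to $\lambda_s$, which proves
Lemma~\ref{Lseq}.

\bigskip

For Lemma~\ref{Leta}, observe that the trajectories of $e^yZ_\rho(y)$ are
nondecreasing. Let $T$ attain $\mu$, and let $g\geq0$ be smooth with compact
support. Then
$$
e^y\int_\RR g(x+y)\,\mu(dx)=\eb\bigl[e^yZ_\rho(y)\,g(T)\bigr]
$$
is nondecreasing in $y$, whence $\int(g+g')\,d\mu\geq0$. So $\nu=\mu-D\mu$ is a
positive measure. Testing it against cutoffs increasing to $1$ shows that its
mass is $1$. We have $\widehat\nu(t)=(1+it)\,\widehat\mu(t)$, while $\eb
e^{it\eta}=1/(1+it)$, and the lemma follows.

\bigskip

Only Lemma~\ref{Lgcd} is left. We first note that if $\gamma$ is a factor of
laws $\mu_k$ converging vaguely to $\varkappa\mu$, with $\mu$ a law and
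$\varkappa>0$, then $\gamma$ is a factor of $\mu$. Indeed, if
$\mu_k=\gamma*\nu_k$, then a subsequence of $\nu_k$ has a vague limit $\nu$.
Convolution with $\gamma$ preserves the continuous functions vanishing at
infinity, so $\varkappa\mu=\gamma*\nu$.

Let $p=Z/\int_\RR Z(y)\,dy$, let $q$ be the median of this density, and let $m$
be the random law of density $p(q-\cdot)$. Then $q$ is equivariant and $m$ is
invariant under shifts of the trajectory. For an event $A$ defined in terms of
$m$ and a bounded function $g$, the relation $p(t)=Z(t)\,p(0)$ gives
\begin{equation}
\label{palm}
\begin{split}
\eb\bigl[\1_A\,g(q)\bigr]&=\int_\RR\eb_t\bigl[\1_A\,g(q)\,p(0)\bigr]\,dt\\
&=\int_\RR\eb\bigl[\1_A\,g(q+t)\,p(-t)\bigr]\,dt
=\eb\Bigl[\1_A\int_\RR g\,dm\Bigr].
\end{split}
\end{equation}

Let $m_*$ be the law of $\eta+\ln2$ if $Z=Z_\rho$, and the point mass at $0$ if
$Z=Z_0$. Take for $A$ the event that the bounded Lipschitz distance from $m$ to
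$m_*$ is less than $\varepsilon$. We claim that $\pb(A)>0$.

For $Z_\rho$ and large $k$, the following holds with positive probability:
$\Pi_+$ has exactly $k$ points in $[0,1/k]$ and none in $\left]1/k,k\right]$,
$\int_{-\infty}^0Z_\rho\leq k$, and $\int_k^\infty Z_\rho\leq kZ_\rho(k)$. Then
$e^{-\rho k}Z_\rho(y)=e^{-y}$ on $[1/k,k]$, and its integral over the rest of
$\RR$ is at most $1/k+ke^{-\rho k}+ke^{-k}$. So $p$ is as close as we wish in
$L^1$ to the standard exponential density, and $A$ occurs.

For $Z_0$ and large $k$, with positive probability $\ln Z_0(y)$ stays within
$1$ of $k(1-|y-1|)$ on $[0,2]$, while $\int_{-\infty}^0Z_0\leq k$ and
$\int_2^\infty Z_0\leq kZ_0(2)$. Then $p$ concentrates at the point $1$ as
$k\to\infty$, and again $A$ occurs.

Now let $\gamma$ be a factor of all the attainable laws. The estimators
$q+k\,\1_{A^c}$ are equivariant, and as $k\to\infty$ their laws converge
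vaguely to $\pb(A)$ times the conditional law of $q$ given $A$. So $\gamma$ is
a factor of this conditional law. By~\eqref{palm} the latter is $\eb[m\mid A]$,
which is within $\varepsilon$ of $m_*$. Letting $\varepsilon\to0$, we see that
$\gamma$ is a factor of $m_*$. Lemma~\ref{Lgcd} is proved.

\section{Numerical illustration}
\label{NI}

The laws obtained above are elementary, so their constants require no
simulation. For $Z_\rho$, the maximum of $\phi_\rho$ is given by
$$
s^*=\frac1\rho\,\ln\frac{e^\rho-1}\rho\quad\text{and}\quad
\phi_\rho(s^*)=s^*-\frac1\rho+\frac1{e^\rho-1}\,.
$$
The table shows the exponent of the best symmetric log-concave law, these two
constants, and the length $\ln20/\phi_\rho(s^*)$ of the exact $95\%$
interval~\eqref{CI}.

\begin{center}
\begin{tabular}{c|cccc}
$\rho$ & $\tanh(\rho/4)$ & $s^*$ & $\phi_\rho(s^*)$ & length\\
\hline
$0.5$ & $0.1244$ & $0.5208$ & $0.0623$ & $48.1$\\
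$1$   & $0.2449$ & $0.5413$ & $0.1233$ & $24.3$\\
$2$   & $0.4621$ & $0.5807$ & $0.2372$ & $12.6$\\
$5$   & $0.8483$ & $0.6768$ & $0.4835$ & $6.2$
\end{tabular}
\end{center}

We have no closed form for the law of $V$ in this case. It is obtained
by~\eqref{lawV} from the long-run law of the process~\eqref{SDE}, which here
makes jumps of size $\rho$ at the rate $e^{\rho s}/(e^\rho-1)$ and moves
between them with the velocity $h(Y)-1$.

For $Z_0$, the interval~\eqref{CI} of level $1-\varepsilon$ with $s=1/2$ has
length $8\ln(1/\varepsilon)$, which is $24.0$ at $95\%$ and $36.8$ at $99\%$.
The explicit law of $\xi_0$ (see~\cite{KKNH}) gives the lengths $22.1$ and
$39.5$ for the intervals centered at the maximum likelihood estimator. So the
new interval is slightly longer at the first level and shorter at the second,
and the ratio of the lengths tends to $1/2$ as $\varepsilon\to0$.

\end{document}
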